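\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\ag}{\mathsf{Ag}}
\newcommand{\prop}{\mathsf{Prop}}
\newcommand{\CA}{\mathsf{A}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\CE}{\mathsf{E}}
\newcommand{\CM}{\mathsf{M}}
\newcommand{\CV}{\mathsf{v}}
\newcommand{\CW}{\mathsf{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\move}{\mathit{move}}

\begin{document}
\title{The Complexity of Epistemic Logic over Similarity Graphs\\
{\large A Direct Proof for Common, Distributed and Mutual Knowledge}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
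Liang and W\'ang introduced sixteen epistemic logics, obtained by combining common, distributed and mutual knowledge and interpreting them over weighted graphs or similarity graphs. They showed that satisfiability is PSPACE complete in the absence of common knowledge and EXPTIME complete in its presence. We give a short proof of this theorem for every nonempty finite set of agents. One model construction yields all the upper bounds, and one encoding of alternating machines yields all the lower bounds. The proof uses no axiomatic system, no translation between logics and no known complexity result for a modal logic. As a by-product, the same construction gives the completeness of the sixteen axiomatic systems, provided that they include necessitation for mutual knowledge.
\end{abstract}

\noindent\textbf{Keywords:} epistemic logic, similarity model, group knowledge, satisfiability problem, type elimination.

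\section{Introduction}

In the epistemic logics of Liang and W\'ang \cite{LW23}, every agent has a set of abilities, and every pair of states is labeled with the abilities that fail to tell the two states apart. A group has \emph{distributed knowledge} of what can be known with the union of its members' abilities, and \emph{mutual knowledge} (later renamed \emph{field knowledge} \cite{LW24}) of what can be known with their intersection. Together with \emph{common knowledge}, these notions give eight languages, each interpreted over two classes of models. The final theorem of \cite[Section~4.3]{LW23} classifies the sixteen satisfiability problems: those without common knowledge are PSPACE complete, and the others are EXPTIME complete.

The proof in \cite{LW23} connects the logics by five rewriting procedures, each with its own correctness proof. Two of these proofs rest on the completeness theorems and their path-based canonical models, built in the manner of \cite{WA20}. The bounds themselves are then imported from the logics $\mathrm K_n$, $\mathrm K^D_n$, $\mathrm{KB}_1$, $\mathrm K^C_n$ and $\mathrm{S5}^C_n$. The same bounds are obtained in \cite{LW25} for similarity models with infinitely many agents. For a related logic of relative similarity, whose modalities are indexed by Boolean terms, an EXPTIME procedure was given earlier by means of tree automata \cite{DS02}.

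In this paper we prove the theorem directly. The obstacle to a direct proof is that a pair of states carries only one label. If we make a pair accessible for $a$ and also for $b$, it becomes accessible for their distributed knowledge, whether we want this or not. Path-based models avoid such collisions by unraveling into an infinite tree. We observe that a few copies suffice. If there are $m$ modalities, take $m$ copies of each state, and \emph{reserve the edges between copy $i$ and copy $j$ for modality number $i+j$ modulo $m$}. Each edge then has a single purpose, each modality is available at each copy, and symmetry costs nothing because $i+j=j+i$. With this device, ordinary elimination of sets of subformulas works for all sixteen logics at once.

The remaining ingredients are classical. Type elimination is due to Pratt \cite{Pratt79} (see \cite{PSV06} for a version organized by modal depth), and the depth-first use of polynomial space to Ladner \cite{Ladner77}. Separating relations by copying states is familiar from Boolean modal logic \cite{GP90}. Our capability function is the canonical one of \cite{LW23}. The lower bounds simulate alternating machines, as Fischer and Ladner did \cite{FL79}, and use the folklore trick of orienting edges by residues; see \cite{CL94} for hardness results that cover symmetric frames. Our contribution is the arrangement of these ideas into a single short argument. The only modeling result it imports is the characterization of PSPACE and EXPTIME by alternation \cite{CKS81}. It also covers common knowledge over similarity models with just one agent, where the lower bound in \cite{LW23}, taken from $\mathrm{S5}^C_n$, needs two.

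Section~\ref{sec:logics} recalls the logics, and Section~\ref{sec:complexity} contains the whole proof of the theorem. Section~\ref{sec:ax}, which that proof does not use, derives completeness from the same construction.

\section{Syntax and Semantics}\label{sec:logics}

\subsection{Syntax}

Let $\prop$ be a countably infinite set of variables and $\ag$ a nonempty set of agents. In \cite{LW23} the set $\ag$ is finite; here it may also be countably infinite. A \emph{group} is a finite nonempty set of agents.

\begin{definition}[formal languages]
The language $\mathcal{ELCDM}$ is given by
\[
\phi ::= p \mid \neg\phi \mid (\phi\to\phi) \mid K_a\phi \mid C_G\phi \mid D_G\phi \mid M_G\phi,
\]
where $p\in\prop$, $a\in\ag$ and $G$ is a group. The other seven languages omit one or more of the operators $C$, $D$ and $M$. We call $K_a$, $D_G$ and $M_G$ (but not $C_G$) \emph{boxes}, and denote boxes by $\alpha$ and $\beta$. The \emph{length} $|\phi|$ is the number of symbols in $\phi$, with groups written out as lists.
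\end{definition}

\subsection{Semantics}

\begin{definition}[models]
A \emph{model} $M=(W,A,E,C,\nu)$ consists of a nonempty set $W$ of states, a set $A$ of abilities, and functions $E:W\times W\to\wp(A)$, $C:\ag\to\wp(A)$ and $\nu:W\to\wp(\prop)$. It is a \emph{similarity model} if, for all $s,t\in W$, we have $E(s,t)=E(t,s)$ (\emph{symmetry}), and $E(s,t)=A$ only if $s=t$ (\emph{positivity}).
\end{definition}

We extend every capability function $C$ to boxes by
\[
C(K_a)=C(a),\qquad C(D_G)=\bigcup_{a\in G}C(a),\qquad C(M_G)=\bigcap_{a\in G}C(a),
\]
and write $s\to_\beta t$ if $C(\beta)\subseteq E(s,t)$. A \emph{$G$-path} is a sequence of one or more consecutive steps, each of the form $\to_{K_a}$ for some $a\in G$.

\begin{definition}[satisfaction]
The Boolean connectives have their usual meaning, and
\[
\begin{array}{lll}
M,s\models p &\iff& p\in\nu(s),\\
M,s\models\beta\psi &\iff& M,t\models\psi\text{ whenever }s\to_\beta t,\\
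M,s\models C_G\psi &\iff& M,t\models\psi\text{ whenever a $G$-path leads from $s$ to $t$.}
\end{array}
\]
A formula is \emph{satisfiable} if it is true at a state of some model, and \emph{s-satisfiable} if it is true at a state of some similarity model.
\end{definition}

The clause for $C_G$ is the usual unfolding of the definition by iterated everyone's knowledge. The eight languages and the two classes of models determine the sixteen logics.

\section{Computational Complexity}\label{sec:complexity}

In Sections~\ref{sec:types}--\ref{sec:upper} we fix a formula $\phi$ of length $n$ and one of the two classes of models. We speak of the \emph{symmetric case} when the class is that of similarity models, and ``(s-)satisfiable'' refers to the chosen class.

\subsection{Types and their elimination}\label{sec:types}

Let $\Sigma$ be the set of subformulas of $\phi$, and $I$ the set of agents occurring in $\phi$ (a single arbitrary agent if none occurs). List the boxes occurring in $\phi$, together with $K_a$ for all $a\in I$, as $\beta_i$ ($i\in\Z_m$). From now on $\alpha$ and $\beta$ range over this list. Note that $|\Sigma|\le n$, $|I|\le n$ and $1\le m\le 2n$.

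\begin{definition}[order on boxes]
Let $\CA=\wp(I)$ and $\CC(a)=\{X\subseteq I\mid a\in X\}$ for $a\in\ag$. We write $\alpha\le\beta$ if $\CC(\alpha)\subseteq\CC(\beta)$.
\end{definition}

\begin{lemma}\label{lem:order}
If $\alpha\le\beta$, then in every model $s\to_\beta t$ implies $s\to_\alpha t$.
\end{lemma}
\begin{proof}
Given an ability $x$ of the model, let $X=\{a\in I\mid x\in C(a)\}$. Then $x\in C(\alpha)$ iff $X\in\CC(\alpha)$, and likewise for $\beta$. Hence $C(\alpha)\subseteq C(\beta)$.
\end{proof}

\begin{definition}[types]
A \emph{type} is a set $\Gamma\subseteq\Sigma$ that respects the Boolean connectives: for $\neg\psi\in\Sigma$, we have $\neg\psi\in\Gamma$ iff $\psi\notin\Gamma$; and for $(\psi\to\chi)\in\Sigma$, we have $(\psi\to\chi)\in\Gamma$ iff $\psi\notin\Gamma$ or $\chi\in\Gamma$. The formulas that $\Gamma$ requires after a $\beta$-step form the set
\[
\Gamma^\beta=\{\psi\mid\alpha\psi\in\Gamma\text{ for some }\alpha\le\beta\}
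\;\cup\;\{\psi,\,C_G\psi\mid C_G\psi\in\Gamma\text{ and }K_a\le\beta\text{ for some }a\in G\}.
\]
We write $\Gamma\Rightarrow_\beta\Delta$ if $\Gamma^\beta\subseteq\Delta$ and, in the symmetric case, also $\Delta^\beta\subseteq\Gamma$.
\end{definition}

\begin{definition}[elimination]\label{def:support}
A set $S$ of types \emph{supports} a type $\Gamma$ if:
\begin{enumerate}
\item for every $\beta\psi\in\Sigma\setminus\Gamma$ there is $\Delta\in S$ with $\Gamma\Rightarrow_\beta\Delta$ and $\psi\notin\Delta$;
\item for every $C_G\psi\in\Sigma\setminus\Gamma$ there is a chain $\Gamma\Rightarrow_{K_{a_1}}\Delta_1\Rightarrow_{K_{a_2}}\cdots\Rightarrow_{K_{a_r}}\Delta_r$ with $r\ge1$, all $a_i\in G$, all $\Delta_i\in S$, and $\psi\notin\Delta_r$.
\end{enumerate}
Let $S_0$ be the set of all types, $S_{k+1}$ the set of types supported by $S_k$, and $S_\infty=\bigcap_{k\in\N}S_k$.
\end{definition}

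Support is monotone in $S$, and this has two consequences. First, $S_0\supseteq S_1\supseteq\cdots$, so the sequence is constant from $k=2^n$ on. With the convention $\infty\pm1=\infty$, it follows that $S_{k-1}$ supports every member of $S_k$ whenever $1\le k\le\infty$. Second, a set of types that supports all its own members is contained in every $S_k$, by induction on $k$, and hence in $S_\infty$.

\begin{lemma}\label{lem:survive}
If $\phi$ is (s-)satisfiable, then $\phi$ belongs to a type in $S_\infty$.
\end{lemma}
\begin{proof}
Take a model $M$ in the chosen class in which $\phi$ is true somewhere, and let $\tp(s)=\{\psi\in\Sigma\mid M,s\models\psi\}$. Suppose $s\to_\beta t$. By Lemma~\ref{lem:order}, $s\to_\alpha t$ for all $\alpha\le\beta$, so the semantics gives $\tp(s)^\beta\subseteq\tp(t)$. In the symmetric case we also have $t\to_\beta s$, and so $\tp(t)^\beta\subseteq\tp(s)$. Thus $\tp(s)\Rightarrow_\beta\tp(t)$.

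A formula $\beta\psi$ or $C_G\psi$ that is false at $s$ is refuted by a step or a $G$-path in $M$. Taking types along it gives the witness required by Definition~\ref{def:support}. So $\{\tp(s)\mid s\in W\}$ supports all its members, and is contained in $S_\infty$.
\end{proof}

\subsection{The standard model}\label{sec:model}

A state of our model consists of a type, a level recording a number of rounds that the type survives, and a copy number.

\begin{definition}[standard model]
Let $\CM=(\CW,\CA,\CE,\CC,\CV)$, where $\CA$ and $\CC$ are as above and:
\begin{itemize}
\item $\CW=\{(\Gamma,k,i)\mid k\in\N\cup\{\infty\},\ \Gamma\in S_k,\ i\in\Z_m\}$;
\item $\CE\big((\Gamma,k,i),(\Delta,l,j)\big)=
\begin{cases}
\CC(\beta_{i+j}),&\text{if $\Gamma\Rightarrow_{\beta_{i+j}}\Delta$ and $l=k\pm1$,}\\
\emptyset,&\text{otherwise;}
\end{cases}$
\item $\CV(\Gamma,k,i)=\Gamma\cap\prop$.
\end{itemize}
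\end{definition}

For every $\beta$ we have $I\in\CC(\beta)$ and $\emptyset\notin\CC(\beta)$. In particular no label equals $\CA$, so positivity holds. In the symmetric case each $\Rightarrow_\beta$ is symmetric, hence so is $\CE$, and $\CM$ is a similarity model.

The \emph{depth} $d(\psi)$ of a formula is $\infty$ if $\psi$ contains a common knowledge operator, and is otherwise the maximal nesting of boxes in $\psi$.

\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $s=(\Gamma,k,i)\in\CW$ and $\chi\in\Sigma$ with $d(\chi)\le k$. Then $\CM,s\models\chi$ iff $\chi\in\Gamma$.
\end{lemma}
\begin{proof}
The steps from any state $(\Gamma,k,i)$ have two properties.
\begin{itemize}
\item[(a)] \emph{If $(\Gamma,k,i)\to_\alpha(\Delta,l,j)$, then $l\ge k-1$ and $\Gamma^\alpha\subseteq\Delta$.} Indeed, $\CC(\alpha)\ne\emptyset$, so the first case in the definition of $\CE$ applies. Hence $l=k\pm1$ and $\alpha\le\beta_{i+j}$, and therefore $\Gamma^\alpha\subseteq\Gamma^{\beta_{i+j}}\subseteq\Delta$.
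\item[(b)] \emph{If $k\ge1$, $\Delta\in S_{k-1}$ and $\Gamma\Rightarrow_\alpha\Delta$, then $(\Gamma,k,i)\to_\alpha(\Delta,k-1,j)$ for some $j$.} Indeed, choose $j$ with $\beta_{i+j}=\alpha$.
\end{itemize}
We argue by induction on $\chi$. The atomic and Boolean cases follow from the definitions of $\CV$ and of a type.

Case $\chi=\alpha\psi$. Here $k\ge1$ and $d(\psi)\le k-1$. If $\alpha\psi\in\Gamma$, then $\psi\in\Gamma^\alpha$, so by (a) and the induction hypothesis $\psi$ is true at every $\alpha$-successor of $s$. If $\alpha\psi\notin\Gamma$, then, as $S_{k-1}$ supports $\Gamma$, there is $\Delta\in S_{k-1}$ with $\Gamma\Rightarrow_\alpha\Delta$ and $\psi\notin\Delta$. By (b) and the induction hypothesis, $\psi$ is false at some $\alpha$-successor of $s$.

Case $\chi=C_G\psi$. Here $k=\infty$, and by (a) every $G$-path from $s$ stays at level $\infty$. If $C_G\psi\in\Gamma$, then by (a) each step of such a path leads to a type containing both $\psi$ and $C_G\psi$. By the induction hypothesis, $\psi$ is true at the end of the path. If $C_G\psi\notin\Gamma$, then, as $S_\infty$ supports $\Gamma$, there is a chain in $S_\infty$ as in Definition~\ref{def:support}(2). By (b) it lifts, step by step, to a $G$-path from $s$. By the induction hypothesis, $\psi$ is false at the end of this path.
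\end{proof}

\begin{corollary}\label{cor:criterion}
The formula $\phi$ is (s-)satisfiable iff it belongs to a type in $S_{d(\phi)}$.
\end{corollary}
\begin{proof}
From left to right, use Lemma~\ref{lem:survive} and $S_\infty\subseteq S_{d(\phi)}$. Conversely, if $\phi\in\Gamma\in S_{d(\phi)}$, then $\phi$ is true at $(\Gamma,d(\phi),0)$ by the Truth Lemma.
\end{proof}

\subsection{Upper bounds}\label{sec:upper}

\begin{lemma}\label{lem:upper}
Satisfiability and s-satisfiability are in EXPTIME. For formulas without common knowledge they are in PSPACE.
\end{lemma}
\begin{proof}
We check the condition of Corollary~\ref{cor:criterion}. The $m\times m$ table of $\le$ is computed by running through the subsets of $I$, in polynomial space and time $2^{O(n)}$. Given the table, $\Gamma\Rightarrow_\beta\Delta$ is decidable in polynomial time.

Computing $S_{k+1}$ from $S_k$ takes at most $n2^n$ searches in graphs with at most $2^n$ vertices. As $S_\infty=S_{2^n}$, we obtain $S_{d(\phi)}$ in time $2^{O(n)}$.

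Without common knowledge, $d(\phi)\le n$ and clause 2 of Definition~\ref{def:support} is vacuous. To test whether a type $\Gamma$ is in $S_k$, answer yes if $k=0$. Otherwise, for each $\beta\psi\in\Sigma\setminus\Gamma$, run through the types $\Delta$ one at a time, looking for one with $\Gamma\Rightarrow_\beta\Delta$, $\psi\notin\Delta$ and, recursively, $\Delta\in S_{k-1}$. We apply this test with $k=d(\phi)$ to each type containing $\phi$ in turn. The recursion has depth at most $n$ and each call stores $O(n)$ bits, so polynomial space suffices.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We use the theorem of Chandra, Kozen and Stockmeyer \cite{CKS81}: \emph{alternating Turing machines decide exactly the languages in EXPTIME in polynomial space, and exactly the languages in PSPACE in polynomial time.}

Fix such a machine and an input $w$. After the usual normalizations, the machine uses polynomially many cells of a single tape, and all its computation paths halt. In the PSPACE case they halt within $T$ steps, where $T$ is polynomial in $|w|$. A halting configuration is accepting or rejecting. Any other configuration $x$ is existential or universal, and has two successors $x_1$ and $x_2$, possibly equal, given by two transition tables. We consider only configurations reachable from the initial one. A configuration is \emph{good} if it is accepting, or existential with a good successor, or universal with both successors good. Otherwise it is \emph{bad}. The machine accepts $w$ iff the initial configuration is good.

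Code a configuration by the values of variables $p_1,\dots,p_r$, with a constant number of bits per cell to record its symbol and, if the head is there, the control state. The next content of a cell depends only on that cell and its two neighbors. So, for nonhalting $x$, bit $i$ of $x_j$ is given by a propositional formula $f_{j,i}$ of constant size in the bits of $x$. Let $\mathit{init}$ be the conjunction of literals coding the initial configuration. Let $\mathit{rej}$, $\mathit{ex}$ and $\mathit{un}$ be the disjunctions over all cells which say that the control state is rejecting, existential and universal, respectively.

\begin{definition}[encoding]
Fix an agent $a$ and five further variables $q_c$ ($c\in\Z_5$), called \emph{colors}. For $j=1,2$, let
\[
\move_j=\bigvee_{c\in\Z_5}\Big(\neg K_a\neg q_c\wedge\bigwedge_{i=1}^{r}
\big((f_{j,i}\to K_a(q_c\to p_i))\wedge(\neg f_{j,i}\to K_a(q_c\to\neg p_i))\big)\Big),
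\]
and put
\begin{align*}
\theta&=\neg\mathit{rej}\wedge\big(\mathit{ex}\to(\move_1\vee\move_2)\big)\wedge\big(\mathit{un}\to(\move_1\wedge\move_2)\big),\\
\phi_w&=\begin{cases}
\mathit{init}\wedge\theta\wedge C_{\{a\}}\theta&\text{in the EXPTIME case,}\\
\mathit{init}\wedge\theta\wedge K_a\theta\wedge\dots\wedge K_a^T\theta&\text{in the PSPACE case.}
\end{cases}
\end{align*}
\end{definition}

The formula $\phi_w$ is computable from $w$ in polynomial time. At a state that codes a nonhalting $x$, the formula $\move_j$ says that there is a $K_a$-successor of some color $c$, and that all $K_a$-successors of color $c$ code $x_j$.

\begin{lemma}\label{lem:lower}
The following hold:
\begin{enumerate}
\item If $\phi_w$ is satisfiable, then the machine accepts $w$;
\item If the machine accepts $w$, then $\phi_w$ is s-satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Consider a state that satisfies $\theta$ and codes a bad configuration $x$. By $\neg\mathit{rej}$, $x$ is not halting. If $x$ is existential, both successors are bad and some $\move_j$ holds. If $x$ is universal, some successor is bad and both $\move_j$ hold. Either way, some $K_a$-successor of the state codes a bad successor of $x$. If the initial configuration were bad, repeating this from a state satisfying $\phi_w$ would produce an infinite computation path in the EXPTIME case, and one of $T+1$ steps in the PSPACE case. Neither exists.

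2. Take as states the pairs $(x,c)$ with $x$ good and $c\in\Z_5$. Let $(x,c)$ code $x$ and have $c$ as its only color. Let $A=\{0,1\}$, and give every agent the ability set $\{1\}$. Whenever $x$ and $x_j$ are good, label the edge between $(x,c)$ and $(x_j,c+j)$ with $\{1\}$ in both directions. Label all other edges with $\emptyset$. This is a similarity model.

From $(x,c)$, forward edges lead to the colors $c+1$ and $c+2$, and backward edges to $c-1$ and $c-2$. These four colors are distinct. So if $x_j$ is good, then $(x_j,c+j)$ is the only $K_a$-successor of color $c+j$, and $\move_j$ holds at $(x,c)$. By the definition of goodness, $\theta$ is true at every state. Hence $\phi_w$ is true at $(x,0)$, where $x$ is the initial configuration.
\end{proof}

We can now conclude.

\begin{theorem}[complexity of satisfiability]\label{thm:main}
Let $\ag$ be nonempty, and finite or countably infinite. Over all models, and also over similarity models, satisfiability is PSPACE complete for each of the four languages without common knowledge, and EXPTIME complete for each of the four languages with it. The same holds for validity.
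\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} gives the upper bounds. Every s-satisfiable formula is satisfiable, so by Lemma~\ref{lem:lower} the map $w\mapsto\phi_w$ is a polynomial-time reduction for both classes of models. The only modalities in $\phi_w$ are $K_a$ and, in the EXPTIME case, $C_{\{a\}}$. This gives all the lower bounds. The claim about validity follows because PSPACE and EXPTIME are closed under complement.
\end{proof}

\section{Axiomatization}\label{sec:ax}

Corollary~\ref{cor:criterion} also replaces the various canonical models of \cite[Section~3]{LW23}. The system for each logic consists of the propositional tautologies, modus ponens, and those of the following axioms and rules that belong to its language:
\begin{itemize}
\item for every box $\beta$ of the language, $\beta(\psi\to\chi)\to(\beta\psi\to\beta\chi)$ and necessitation (from $\psi$ infer $\beta\psi$), and in the symmetric case also (B) $\psi\to\beta\neg\beta\neg\psi$;
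\item (D1) $D_{\{a\}}\psi\leftrightarrow K_a\psi$, and (D2) $D_G\psi\to D_H\psi$ for $G\subseteq H$;
\item (M1) $M_{\{a\}}\psi\leftrightarrow K_a\psi$, and (M2) $M_G\psi\to M_H\psi$ for $H\subseteq G$;
\item (C1) $C_G\psi\to\bigwedge_{a\in G}K_a(\psi\wedge C_G\psi)$, and (C2) from $\delta\to\bigwedge_{a\in G}K_a(\delta\wedge\psi)$ infer $\delta\to C_G\psi$.
\end{itemize}
These are the systems of \cite{LW23} with necessitation added for $D_G$ and $M_G$. The former rule is derivable. The latter, which Liang and W\'ang include in \cite{LW24}, is needed when there are at least two agents.\footnote{Take a Boolean valuation that makes every formula beginning with a modality true, except that for $|G|\ge2$ it makes $M_G\psi$ true only when $\psi$ begins with $\neg$. All the axioms are true and all the other rules preserve truth, but the valid formula $M_G(p\to p)$ is false for $|G|\ge2$.} The treatment of common knowledge below is the standard one \cite{KP81,HM92}.

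\begin{theorem}[completeness]
Each of the sixteen systems above is weakly complete for its class of models. The eight systems without common knowledge are strongly complete.
\end{theorem}
\begin{proof}
Let $\phi$ be consistent, and adopt the notation of Section~\ref{sec:types}. For $\Gamma\subseteq\Sigma$, let $\widehat\Gamma$ be the conjunction of the members of $\Gamma$ and the negations of the members of $\Sigma\setminus\Gamma$. Let $S$ be the set of those $\Gamma$ for which $\widehat\Gamma$ is consistent. By propositional logic its members are types and $\vdash\bigvee_{\Delta\in S}\widehat\Delta$, so one of them contains $\phi$. We show that $S$ supports all its members. Then $S\subseteq S_\infty$, and $\phi$ is (s-)satisfiable by Corollary~\ref{cor:criterion}.

\emph{Step 1: if $\alpha\le\beta$, then $\vdash\alpha\psi\to\beta\psi$.} We have $K_a\le K_b$ only if $a=b$. In the other cases, D1 or M1 lets us replace $K_a$ by $D_{\{a\}}$ or $M_{\{a\}}$. If $\alpha=D_G$, then $\{a\}\in\CC(\beta)$ for all $a\in G$. So either $\beta=D_H$ with $G\subseteq H$, and D2 applies, or $\beta=M_G$ with $G$ a singleton, and D1 and M1 apply. If $\alpha=M_G$, then $G\in\CC(\beta)$. So either $\beta=M_H$ with $H\subseteq G$, and M2 applies, or $\beta=D_H$ with some $a\in G\cap H$, and we pass from $M_G\psi$ through $K_a\psi$ to $D_H\psi$.

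\emph{Step 2: for every $\Gamma\in S$ and every $\beta$,}
\begin{equation}\label{eq:step}
\vdash\widehat\Gamma\to\beta\bigvee\{\widehat\Delta\mid\Delta\in S,\ \Gamma\Rightarrow_\beta\Delta\}.
\end{equation}
By Step 1 and C1, $\vdash\widehat\Gamma\to\beta\chi$ for all $\chi\in\Gamma^\beta$. Hence $\Gamma^\beta\not\subseteq\Delta$ implies $\vdash\widehat\Gamma\to\beta\neg\widehat\Delta$. Likewise $\Delta^\beta\not\subseteq\Gamma$ implies $\vdash\neg\beta\neg\widehat\Gamma\to\neg\widehat\Delta$, which in the symmetric case gives $\vdash\widehat\Gamma\to\beta\neg\widehat\Delta$ by B. Now \eqref{eq:step} follows from $\vdash\beta\bigvee_{\Delta\in S}\widehat\Delta$.

\emph{Step 3: $S$ supports every $\Gamma\in S$.} If some $\beta\psi\in\Sigma\setminus\Gamma$ had no witness in $S$, then \eqref{eq:step} would give $\vdash\widehat\Gamma\to\beta\psi$, contradicting the consistency of $\widehat\Gamma$. Suppose that some $C_G\psi\in\Sigma\setminus\Gamma$ has no witness. Let $U$ be the set of types reachable from $\Gamma$ within $S$ by one or more steps $\Rightarrow_{K_a}$ with $a\in G$, and let $\delta=\widehat\Gamma\vee\bigvee_{\Delta\in U}\widehat\Delta$. All members of $U$ contain $\psi$, so \eqref{eq:step} gives $\vdash\delta\to K_a(\delta\wedge\psi)$ for every $a\in G$. By C2, $\vdash\widehat\Gamma\to C_G\psi$, again a contradiction.

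For strong completeness, regard a model as a first-order structure with unary predicates for $W$, $A$, each $C(a)$ and each variable, and a ternary predicate for $E$. Symmetry, positivity and the truth conditions of formulas without common knowledge are all first-order. Every finite subset of a consistent set of such formulas is (s-)satisfiable by the above. By first-order compactness, so is the whole set.
\end{proof}

\section{Conclusion}

We have obtained the complexity of all sixteen logics from one truth lemma and one encoding. Distributed and mutual knowledge enter the decision procedure only through the order $\le$ on boxes, and symmetry only through one extra inclusion in $\Rightarrow_\beta$. The gap between the two upper bounds comes from common knowledge, which requires running the elimination to its fixed point instead of stopping at the modal depth.

The construction also bounds the size of models. No step of $\CM$ leaves level $\infty$, so by Lemmas~\ref{lem:survive} and~\ref{lem:truth} every (s-)satisfiable formula of length $n$ has a (similarity) model with at most $2n\cdot2^n$ states. It would be interesting to see how far the method extends to the logics of \cite{LW25} in which abilities can be updated and quantified over.

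\end{document}
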